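\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\eR}{e_{\mathrm{RNN}}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Metric-Entropy Limits on Recurrent Neural Network Approximation of Fading-Memory Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of bits needed to specify a recurrent ReLU network (RNN) that approximates a nonlinear system with Lipschitz fading memory. Pan, Hutter, and B\"olcskei showed that this number agrees asymptotically with the metric entropy of the system class after taking one logarithm, for exponentially decaying memory, or two logarithms, for polynomially decaying memory. We compare the two quantities themselves. For exponential decay they agree up to a constant factor, and we determine their common order. For polynomial decay their ratio is smaller than every power of the logarithm of the entropy, and its local geometric mean is bounded. For every memory profile, the error of the best $B$-bit RNNs is $1+o(1)$ times that of the best $B$-bit code of any kind. All nonzero weights of our networks lie in $\{\pm\frac12,\pm1,\pm2\}$.
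\end{abstract}

\section{Introduction}

A universal approximation theorem says nothing about the cost of storing the approximating network. Kolmogorov--Donoho theory \cite{EPGB} measures this cost in bits and compares it with metric entropy, which no encoding can undercut. Pan, Hutter, and B\"olcskei \cite{PHB} made this comparison for recurrent neural networks (RNNs) approximating Lipschitz fading-memory (LFM) systems. Write $H(\eps)$ for the metric entropy of the class and $L(\eps)$ for the number of bits that RNNs need to reach error $\eps$. The main result of \cite[Theorems 6.2 and 6.3]{PHB} is that
\[
\log L(\eps)\sim\log H(\eps)\qquad\text{and}\qquad \log\log L(\eps)\sim\log\log H(\eps)
\]
for exponentially (ELFM) and polynomially (PLFM) decaying memory, respectively. The logarithms conceal a large gap. If $T$ past inputs matter at accuracy $\eps$, the upper bound on $L$ in \cite{PHB} exceeds the lower bound on $H$ by a factor of order at least $6^T$. This is a power of $1/\eps$ for ELFM systems and a power of $H$ itself for PLFM systems.

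For the same classes, metric, and network decoder, we prove the following. Inputs are bounded by $D$, and $w$ is the sequence that governs memory decay.
\begin{itemize}
\item For $w[\ell]=ae^{-b\ell}$, RNNs are optimal up to a constant factor (Theorem \ref{th:exp}):
\[
L(\eps)\asymp H(\eps)\asymp \eps^{-1/2}\exp\Big(\frac{\ln^2(aD/\eps)}{2b}\Big).
\]
\item For $w[\ell]=q(1+\ell)^{-p}$, both $L(\eps)$ and $H(\eps)$ are of the form
\[
\eps^{1/2+o(1)}\exp\big(\Gamma_p(qD/\eps)^{1/p}\big),\qquad \Gamma_p:=\sum_{j\ge1}j^{-1/p}\ln(1+1/j),
\]
and the mean of $\ln(L/H)$ over $[\eps,2\eps]$ is bounded (Theorem \ref{th:poly}).
\item For every $w$, RNNs attain the entropy numbers of the class with asymptotic constant one. Moreover, $L=O(H\log\log H)$ outside a set of accuracies of finite logarithmic measure (Theorem \ref{th:gen}).
\end{itemize}

The difficulty is that the number $d$ of relevant inputs tends to infinity. A grid approximation that wastes a fixed fraction of the error budget loses a factor exponential in $d$. We can therefore spend only a fraction of order $1/d$ on rounding the grid values, which appears to require $\log d$ bits per grid cell. We show that a bounded number of bits per cell suffices for ELFM and PLFM systems. A ReLU network must also interpolate continuously between cells. We do this with $d+1$ queries to the stored data, arranged so that the data need not be stored $d+1$ times.

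\textit{Related work.}
Universal approximation of fading-memory systems goes back to \cite{BC} and was established for echo state networks in \cite{GO}. Entropy-optimal RNN approximation of linear systems is treated in \cite{HGB}, and entropy lower bounds for Lipschitz operators in \cite{Lan}. In fixed dimension, constant-factor bit optimality is known for several families of approximants; see \cite{OSB} for ReLU networks and the recent papers \cite{CWW,Voz}. Constants that depend on the dimension are not sufficient for our purposes; in \cite{Voz}, for instance, the upper and lower constants differ by a factor exponential in $d$.

The packing in Lemma \ref{lm:lower} and the difference coding in Lemma \ref{lm:gen} follow Kolmogorov and Tikhomirov \cite{KT}. The resulting bounds on $H$ for general $w$, as opposed to those on $L$, are essentially theirs. The covering number of an infinite-dimensional box, including the series expansion that gives $\Gamma_p$, was computed by Allard and B\"olcskei \cite[Theorem 18]{AB}. The $\ell^1$-bound on gradients that we use in Lemma \ref{lm:exp} was exploited for a different purpose by Austin \cite{Aus}.

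Our networks use Lupanov's method of circuit synthesis and his principle of local coding \cite{Lup58,Lup65}. Circuits over continuous bases for Lipschitz functions were studied by Gashkov \cite{Gas}, and ReLU networks over nearly the same weight alphabet as ours by Beknazaryan \cite{Bek}. Shifted grids are a standard way to handle cell boundaries in ReLU approximation \cite{Yar,LSYZ}. The idea of serving several queries at the cost of one appears, with a different construction, in \cite{Uhl}.

\textit{Organization of the paper.}
Section \ref{sec:setup} fixes the setting. Section \ref{sec:gen} describes LFM systems by integer tables, and Section \ref{sec:special} constructs short tables for ELFM and PLFM systems. Section \ref{sec:rnn} converts tables into RNNs at the cost of a universal constant factor. The main theorems follow in Section \ref{sec:main}.

\textit{Notation.}
We write $\log$ and $\ln$ for the binary and the natural logarithm, and $\|\cdot\|$ for the supremum norm. We set $\rho(t)=\max\{t,0\}$ and $\clip(t)=\rho(t)-\rho(t-1)$. The indicator of a statement $E$ is $1_E$, and inequalities between vectors are entrywise. The relations $f\asymp g$ and $f\sim g$ mean that $f/g$ stays between two positive constants and that $f/g\to1$, respectively. The accuracy $\eps$ is always sufficiently small in terms of $w$ and $D$. Constants may depend on $w$ and $D$ unless they are called universal.

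\section{Problem setup and notions of optimality}\label{sec:setup}

The setting is that of \cite[Section 2]{PHB}.

\subsection{ReLU networks and their encoding}

A ReLU network of depth $K$ is a map $\Phi=W_K\circ\rho\circ\cdots\circ\rho\circ W_1$ with affine $W_k$, where $\rho$ acts entrywise. Its weights are the entries of the matrices and bias vectors of the $W_k$.

\begin{definition}
A ReLU network $\Phi:\R^{m+1}\to\R^{m+1}$ of depth at least $2$ defines the RNN that maps $(x[t])_{t\ge0}$ to $(y[t])_{t\ge0}$ through
\[
(y[t],\xi[t])=\Phi(x[t],\xi[t-1]),\qquad \xi[-1]=0\in\R^m .
\]
\end{definition}

The canonical RNN decoder \cite[Definition 2.5 and Appendix A]{PHB} reads a bitstring that lists the layer sizes of $\Phi$ and the position and quantized value of each nonzero weight. We use only one of its properties. Suppose that $\Phi$ has $M\ge2$ nonzero weights, all in
\[
\W:=\{\pm\tfrac12,\pm1,\pm2\},
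\]
and that its depth and layer sizes are at most $M$. Then its bitstring has length at most
\begin{equation}\label{eq:bits}
C_0M\log M,
\end{equation}
with $C_0$ universal. Indeed, the weights are $(1,\frac14)$-quantized in the terminology of \cite{PHB}, so a value costs $O(1)$ bits and a position $O(\log M)$ bits.

\subsection{Lipschitz fading-memory systems}

Fix $D>0$ and let $\mathcal S=[-D,D]^{\Z}$. A \emph{weight sequence} is a non-increasing sequence $(w[\ell])_{\ell\ge0}$ in $(0,1]$ that tends to $0$.

\begin{definition}
The class $\G(w)$ consists of the maps $G:\mathcal S\to\R^{\Z}$ that commute with time shifts and satisfy $G0=0$ and
\[
|(Gx)[t]-(Gx')[t]|\le\sup_{\ell\ge0}w[\ell]\,\big|x[t-\ell]-x'[t-\ell]\big|
\]
for all $x,x'\in\mathcal S$ and $t\in\Z$.
\end{definition}

Such maps are automatically causal. The ELFM and PLFM classes correspond to $w[\ell]=ae^{-b\ell}$ and $w[\ell]=q(1+\ell)^{-p}$, with $a,q\in(0,1]$ and $b,p>0$. The distance between two systems $G,G'$ is the supremum of $|(Gx)[t]-(G'x)[t]|$ over all $t\ge0$ and all $x\in\mathcal S$ that vanish at negative times.

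\subsection{Metric-entropy optimality}

Let $H(\eps)$ be the binary logarithm of the least number of closed $\eps$-balls, with arbitrary centers, that cover $\G(w)$. Let $L(\eps)$ be the least integer such that every $G\in\G(w)$ is within $\eps$ of an RNN decoded from a bitstring of at most this length. Counting bitstrings gives
\begin{equation}\label{eq:count}
H(\eps)\le L(\eps)+1 .
\end{equation}
The best errors attainable with $B$ bits, by arbitrary codes and by RNNs, are
\[
e(B):=\inf\{\eps:H(\eps)\le B\},\qquad \eR(B):=\inf\{\eps:L(\eps)\le B\}.
\]
The $e(B)$ are the entropy numbers of $\G(w)$. We shall compare $\eR$ with $e$, and $L$ with $H$. The second comparison is the more demanding one, because $H$ grows faster than every power of $1/\eps$.

\section{Description complexity of LFM systems}\label{sec:gen}

We first rescale so that the target error becomes $1/2$. Set
\[
A_\ell:=\frac{Dw[\ell]}{\eps},\qquad X:=\prod_{\ell\ge0}[0,A_\ell],\qquad P(\eps):=\prod_{\ell\ge0}\lceil A_\ell\rceil .
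\]
Only finitely many factors of $P(\eps)$ differ from $1$. We assume $A_1\ge2$. A signal $x$ and a time $t$ determine a point $z\in X$ by
\begin{equation}\label{eq:z}
z_\ell=\frac{w[\ell]\,(x[t-\ell]+D)}{2\eps}.
\end{equation}
The relation $(Gx)[t]=2\eps f(z)$ identifies the systems $G\in\G(w)$ with the $1$-Lipschitz functions $f:(X,\|\cdot\|)\to\R$ that vanish at the center of $X$. In particular, $|f|\le A_0/2$. Composing with the coordinatewise projection onto $X$ extends $f$ to all real sequences, with the same bound and Lipschitz constant.

If $z$ differs from the center in finitely many coordinates only, then it arises from some $t\ge0$ and a signal that vanishes at negative times. Such points can therefore be used to bound distances from below. The next result is the lower bound in \cite[Theorem 3.12]{PHB}, and we recall its proof.

\begin{lemma}\label{lm:lower}
For every weight sequence, $H(\eps)\ge P(\eps)-1$.
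\end{lemma}

\begin{proof}
In each coordinate with $A_\ell>1$ take $\lceil A_\ell\rceil$ equispaced points, including both endpoints. In the other coordinates take the midpoint. This gives $P(\eps)$ points $z^i$ with mutual distances at least $2r$, for some $r>1/2$. At most one of them is at distance less than $r$ from the center, and we discard it. For every choice of signs, $\sum_i\pm\rho(r-\|z-z^i\|)$ is $1$-Lipschitz and vanishes at the center. Any two of these functions differ by $2r>1$ at some $z^i$.
\end{proof}

All our upper bounds pass through the following object.

\begin{definition}[Table]\label{def:table}
Let $\eta\in(0,1/2]$, $h:=1-\eta$, and $d:=|\{\ell:A_\ell>h\}|$. Let $\sigma\in(\eta/4,\eta/2]$ be such that $2\eps\sigma$ is an integer power of $2$. An $\eta$-table for $G$ consists of the following data.
\begin{enumerate}
\item[(i)] Offsets $u_\ell\in[0,h]$ and integers $N_\ell\ge(A_\ell+u_\ell)/h$, for $0\le\ell<d$. They define the index set $J:=\prod_{\ell<d}\{0,\dots,N_\ell-1\}$ and the cells
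\[
Q_j:=\{z\in X: hj_\ell-\eta/2\le z_\ell+u_\ell\le h(j_\ell+1)\text{ for all }\ell<d\},\qquad j\in J.
\]
\item[(ii)] Integers $c(j)$, $j\in J$, with $|\sigma c(j)|\le A_0$ and $|f-\sigma c(j)|\le1/2$ on $Q_j$.
\item[(iii)] An ordering of the $d$ coordinates from fastest to slowest.
\end{enumerate}
Let $c_1,\dots,c_{|J|}$ be the $c(j)$ in the lexicographic order given by (iii). The length of the table is
\[
|J|+\sum_{i=2}^{|J|}\log\big(1+|c_i-c_{i-1}|\big).
\]
\end{definition}

We call a pair of consecutive indices a \emph{step}, and $|c_i-c_{i-1}|$ its \emph{jump}. By (ii), every jump is at most $2A_0/\sigma\le8N_0/\eta$.

There is always an admissible choice of the $c(j)$. Define $\zeta^j$ by
\[
\zeta^j_\ell=h(j_\ell+\tfrac12)-\tfrac\eta4-u_\ell\quad(\ell<d),\qquad \zeta^j_\ell=\tfrac12A_\ell\quad(\ell\ge d).
\]
Every point of $Q_j$ is within $h/2+\eta/4=1/2-\eta/4$ of $\zeta^j$. As $\sigma/2\le\eta/4$, an integer nearest to $f(\zeta^j)/\sigma$ satisfies (ii). We call this the \emph{midpoint rule}. It gives
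\begin{equation}\label{eq:mid}
|c(j)-c(j')|\le\frac4\eta\,|f(\zeta^j)-f(\zeta^{j'})|+1 .
\end{equation}

\begin{lemma}\label{lm:gen}
For every weight sequence and every $\eta\in(0,1/2]$, each $G\in\G(w)$ has an $\eta$-table of length at most $C\log(1/\eta)\,P((1-\eta)\eps)$, with $C$ universal.
\end{lemma}

\begin{proof}
Take $u=0$ and $N_\ell=\lceil A_\ell/h\rceil$, so that $|J|=P(h\eps)$. Use the midpoint rule and let coordinate $0$ be the fastest. By \eqref{eq:mid}, a step that increments $j_0$ has jump at most $4/\eta+1$. There are fewer than $|J|/N_0$ other steps. Each of them contributes at most $\log(1+8N_0/\eta)\le N_0\log(1+8/\eta)$ to the length.
\end{proof}

\section{Description complexity of ELFM and PLFM systems}\label{sec:special}

To bring $P((1-\eta)\eps)$ close to $P(\eps)$, we shall take $\eta$ of order $1/d$. The factor $\log(1/\eta)$ in Lemma \ref{lm:gen} is then unbounded. We remove it for both classes, by two different arguments.

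\subsection{ELFM systems}

A function that is $1$-Lipschitz for the supremum norm cannot vary quickly in many coordinate directions at once. We shift the grid at random and traverse it along a direction of slow variation.

\begin{lemma}\label{lm:exp}
Assume that $w[\ell+1]\le\lambda w[\ell]$ for some $\lambda<1$ and all $\ell$. Let $T:=|\{\ell:A_\ell>1/2\}|$ and $\eta:=1/T$. Then every $G\in\G(w)$ has an $\eta$-table of length $O(P(\eps))$.
\end{lemma}

\begin{proof}
\textit{Step 1: The number of cells.} By geometric decay, $T-O(1)\le d\le T$ and
\begin{equation}\label{eq:recip}
\sum_{\ell<d}\frac1{A_\ell}\le\frac{2}{1-\lambda}.
\end{equation}
Take $N_\ell=\lceil A_\ell/h\rceil+1$, which is admissible for all offsets. Since $h^{-d}\le(1-1/T)^{-T}\le4$,
\[
|J|\le h^{-d}\prod_{\ell<d}A_\ell\Big(1+\frac2{A_\ell}\Big)\le4e^{4/(1-\lambda)}P(\eps).
\]
It thus suffices to find a table of length $O(|J|)$.

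\textit{Step 2: The offsets and the fastest coordinate.} Let $\phi:\R^d\to\R$ be obtained from $f$ by fixing each coordinate $\ell\ge d$ at $A_\ell/2$. By Rademacher's theorem and the duality of $\ell^1$ and $\ell^\infty$,
\begin{equation}\label{eq:grad}
\sum_{k<d}|\partial_k\phi|\le1\quad\text{almost everywhere.}
\end{equation}
With $\mathbf e_k$ the $k$-th unit vector, put
\[
V_k(u):=\sum_{j:\ j,\,j+\mathbf e_k\in J}\big|f(\zeta^{j+\mathbf e_k})-f(\zeta^j)\big| .
\]
Let $u$ be uniform on $[0,h]^d$. The first $d$ coordinates of $\zeta^j$ are then uniform on a cube of side $h$. As $j$ ranges over $J$, these cubes tile a box $\Omega$ of volume $h^d|J|$.

For fixed $u$, the terms of $V_k(u)$ that belong to one grid line in direction $k$ sum to at most the integral of $|\partial_k\phi|$ over the part of this line in $\Omega$. Summing over the lines and averaging over $u$ gives
\[
\mathbb E\,V_k\le h^{1-d}\int_\Omega|\partial_k\phi| .
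\]
Hence $\sum_k\mathbb E\,V_k\le h|J|$ by \eqref{eq:grad}. We can therefore fix $u$ and $k<d/2$ with $V_k(u)\le2|J|/d$. For small $\eps$, we also have $N_0\ge N_k\ge\frac12\lambda^{1-d/2}\ge T$.

\textit{Step 3: The length.} Use the midpoint rule. Make coordinate $k$ the fastest and, if $k\ne0$, make coordinate $0$ the second fastest. By \eqref{eq:mid}, the jumps of the steps that increment $j_k$ sum to at most
\[
4TV_k(u)+|J|=O(|J|).
\]
As $\log(1+m)\le m$ for integers $m\ge0$, these steps contribute $O(|J|)$ to the length.

At most $|J|/N_k$ steps reset $j_k$ and increment $j_0$. By \eqref{eq:mid}, their jumps are at most $8N_kT$. All remaining steps reset $j_0$. There are at most $|J|/N_0$ of them, with jumps at most $8N_0T$. Both kinds contribute $O(|J|)$, because $\log(1+8NT)=O(N)$ for $N\ge T$.
\end{proof}

\begin{lemma}\label{lm:Pexp}
For $w[\ell]=ae^{-b\ell}$ and $v:=\ln(aD/\eps)$, we have
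\[
\ln P(\eps)=\frac{v^2}{2b}+\frac v2+O(1).
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:exp}.
\end{proof}

\subsection{PLFM systems}

For polynomial decay, \eqref{eq:recip} fails, and the additional layer of cells in Lemma \ref{lm:exp} would cost a factor exponential in $d$. On the other hand, many sides of $X$ are now only slightly longer than $1$. Merging the two cells along such a side halves the number of cells and hardly increases their diameter.

\begin{lemma}\label{lm:poly}
Let $w[\ell]=q(1+\ell)^{-p}$, $\tau:=(qD/\eps)^{1/p}$, and $\eta:=1-(\tau/(\tau+1))^p$. Then every $G\in\G(w)$ has an $\eta$-table of length $O(P((1-\eta)\eps))$.
\end{lemma}

\begin{proof}
We have $A_\ell=(\tau/(\ell+1))^p$, $\eta\sim p/\tau$, and $d=\lceil\tau\rceil$. Take $u=0$ and $N_\ell=\lceil A_\ell/h\rceil$. Then all cells are nonempty and $|J|=P(h\eps)$. Let $K:=\lceil\log\tau\rceil$. There is a constant $C_1$ such that, for small $\eps$,
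\[
N_{d-i}=2\quad\text{and}\quad A_{d-i}\le\Big(\frac{\tau}{\tau-i}\Big)^p\le1+C_1i\eta,\qquad 1\le i\le K .
\]
Order the coordinates from fastest to slowest as $d-1,d-2,\dots,0$.

For $0\le i\le K$, a \emph{group of level $i$} is a set of $2^i$ indices that agree outside the $i$ fastest coordinates. The union $Q$ of the corresponding cells has diameter at most $1+C_1i\eta$. Hence the interval
\[
I:=\Big[\sup_Qf-\tfrac12-C_1i\eta,\ \inf_Qf+\tfrac12+C_1i\eta\Big]
\]
is nonempty. At level $0$ the diameter is at most $1-\eta/2$, so $I$ has length at least $\eta/2\ge\sigma$.

We assign to each group a point of its interval, starting with arbitrary choices at level $K$. A group of level $i<K$ receives the point of its interval that is nearest to the value of its parent. When we pass from parent to child, $\sup_Qf$ cannot increase and $\inf_Qf$ cannot decrease. The two values therefore differ by at most $C_1\eta$. Finally, let $\sigma c(j)$ be a multiple of $\sigma$ that lies in the interval of $\{j\}$ and within $\sigma$ of the value of $\{j\}$. This choice satisfies Definition \ref{def:table}(ii).

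If $j$ and $j'$ lie in a common group of level $i$, then
\[
|c(j)-c(j')|\le2C_1i\eta/\sigma+2\le8C_1i+2 .
\]
For $1\le i\le K$, exactly $2^{-i}|J|$ steps have a smallest common group of level $i$. Fewer than $2^{-K}|J|\le|J|/\tau$ steps remain, and their jumps are at most $8N_0/\eta=\tau^{O(1)}$. The length is thus at most
\[
|J|\Big(1+\sum_{i\ge1}2^{-i}\log(8C_1i+3)+O\Big(\frac{\log\tau}{\tau}\Big)\Big)=O(|J|).\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:Ppoly}
For $w[\ell]=q(1+\ell)^{-p}$, write $\ln P(\eps)=\psi(\tau)$ with $\tau=(qD/\eps)^{1/p}$. Then $\psi$ is non-decreasing, $0\le\psi(\tau)\le\Gamma_p\tau$ for all $\tau>0$, and
\[
\psi(\tau)=\Gamma_p\tau-\big(\tfrac p2+o(1)\big)\ln\tau\qquad(\tau\to\infty).
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:poly}.
\end{proof}

\section{Realizing tables through RNNs}\label{sec:rnn}

By \eqref{eq:bits}, we must store a table of length $S$ with $O(S/\log S)$ nonzero weights. The information will reside in the positions of these weights. Throughout this section $S$ is large, $n:=\lceil\log S\rceil$, and all implied constants are universal.

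\subsection{ReLU circuits}

A \emph{circuit} has real inputs and a sequence of gates, together called nodes. Each gate computes a nonzero affine function of earlier nodes, possibly followed by $\rho$. All nonzero coefficients, including constant terms, lie in $\W$. Fan-in is unrestricted, and some distinct nodes are designated as outputs.

\begin{lemma}\label{lm:layer}
A circuit with $g$ nodes, $E$ nonzero coefficients, and depth $\Delta$ is realized by a ReLU network of depth $\Delta+2$ with $M\le4E+2g(\Delta+2)$ nonzero weights, all in $\W$. Its depth and layer sizes are at most $M$.
\end{lemma}

\begin{proof}
Represent the value $v$ of a node by the two neurons $\rho(v)$ and $\rho(-v)$, omitting the second one for a gate that ends with $\rho$. The inputs are represented in the first hidden layer. Gates of depth $k$ are computed in hidden layer $k+1$, with at most four weights per coefficient. Each neuron is copied to every later hidden layer with one weight per layer, and the last affine map forms the outputs. Every neuron has a nonzero incoming weight or bias, and every input is used. This gives the last claim.
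\end{proof}

Call a circuit \emph{small} if it has $n^{O(1)}$ nodes. The operations $\min$, $\max$, $|\cdot|$, and $\clip$ need $O(1)$ gates. By repeated doubling and halving, a small circuit can add, or multiply by, a fixed dyadic number with $O(n)$ digits before and after the binary point.

For $\mu\ge0$, we say that a bitstring $\beta$ is given \emph{at amplitude $\mu$} if the numbers $\mu,\mu\beta_1,\mu\beta_2,\dots$ are available as nodes. On such data, AND, OR, and NOT are implemented by $\min$, $\max$, and $v\mapsto\mu-v$. Polynomial-time algorithms have Boolean circuits of polynomial size. Hence every polynomial-time computation on $n^{O(1)}$ bits, some of which may be hard-wired, is performed by one small circuit at all amplitudes. At amplitude $0$ all these signals vanish, whatever the string.

The next lemma is Lupanov's construction \cite{Lup58} in this representation.

\begin{lemma}\label{lm:lup}
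Let $m\le S$ and $F:\{0,\dots,m-1\}\to\{0,1\}$. There is a circuit that maps the binary digits of $i$ to $F(i)$ at every amplitude. It has $S^{3/4}n^{O(1)}$ nodes, depth $n^{O(1)}$, and $O(m/n)+S^{3/4}n^{O(1)}$ nonzero coefficients.
\end{lemma}

\begin{proof}
Let $s=\lceil n/4\rceil$, $R=\lceil\sqrt S\rceil$, and $R'=\lceil m/(Rs)\rceil\le R$, and extend $F$ by zeros. Write $i=(\alpha R+\beta)s+\gamma$ with $0\le\alpha<R'$, $0\le\beta<R$, and $0\le\gamma<s$. For each pair $(\alpha,\beta)$, the $s$ corresponding values of $F$ form a pattern $\omega^{\alpha\beta}\in\{0,1\}^s$.

Given $i$ at amplitude $\mu$, compute in parallel
\[
r_{\alpha'}=\mu1_{\alpha=\alpha'}\quad(\alpha'<R'),\qquad y_{\beta',\omega}=\mu1_{\beta=\beta'}\,\omega_\gamma\quad(\beta'<R,\ \omega\in\{0,1\}^s).
\]
This takes $R'+R2^s=O(S^{3/4})$ small circuits. Next, use one gate for each $\alpha'$ to form
\[
v_{\alpha'}=\sum_{\beta'<R}y_{\beta',\,\omega^{\alpha'\beta'}}=\mu\,\omega^{\alpha'\beta}_\gamma .
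\]
These gates have $R'R\le m/s+R$ coefficients in total. The output is $\sum_{\alpha'}\min\{r_{\alpha'},v_{\alpha'}\}=\mu F(i)$.
\end{proof}

\subsection{From tables to RNNs}

\begin{theorem}\label{th:rnn}
There is a universal constant $C$ with the following property. For all $w$ and $D$ there is an $\eps_0>0$ such that, if $\eps<\eps_0$ and $G\in\G(w)$ has an $\eta$-table of length at most $S$, where $S\ge1/\eta$, then $G$ is within $\eps$ of an RNN that has
\begin{enumerate}
\item[(i)] at most $CS/\log S$ nonzero weights, all in $\W$;
\item[(ii)] depth at most $(\log S)^C$ and state dimension at most $\log S$;
\item[(iii)] a bitstring of length at most $CS$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $S\ge N_0\ge Dw[0]/\eps$, we can choose $\eps_0<1$ so that $S$ is large, $D\le S$, and $1/\eps\le S^2$. As $2\le N_\ell\le S$, we have $d\le\log S$. Also, $|c(j)|\le4S^2\le c^*:=2^{2n+2}$.

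We build a circuit with inputs $x[t],\dots,x[t-d+1]$. Let $z$ be as in \eqref{eq:z}.

\textit{Step 1: Finding $d+1$ cells that contain $z$.}
Let $\theta$ be the largest power of $2$ with $(d+1)\theta\le\eta/2$. The quantity $(z_\ell+u_\ell)/h+\theta/2$ is an affine function of $x[t-\ell]\in[-D,D]$. Rounding its two coefficients to $O(n)$ binary digits, we obtain a small circuit that computes numbers $y_\ell$ with
\[
0\le y_\ell-\frac{z_\ell+u_\ell}{h}\le\theta,\qquad \ell<d .
\]
For $i=0,\dots,d$, define $j^i\in J$ by
\[
j^i_\ell:=\min\{\lfloor y_\ell+i\theta\rfloor,\ N_\ell-1\}.
\]
Then $hj^i_\ell\le z_\ell+u_\ell+\eta/2$. Moreover, $z_\ell+u_\ell\le h(j^i_\ell+1)$, whichever term attains the minimum. With $\mathbf 1$ the all-ones vector, we thus have
\begin{equation}\label{eq:chain}
z\in Q_{j^i}\ \text{ for all }i,\qquad j^0\le j^1\le\dots\le j^d\le j^0+\mathbf 1 .
\end{equation}

The $j^i$ are discontinuous in the input, so we compute them at the amplitudes
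\[
\mu_i:=\min_{\ell<d}\ \clip\Big(\frac4\theta\dist(y_\ell+i\theta,\Z)-1\Big)\in[0,1].
\]
For fixed $\ell$, the $d+1$ numbers $y_\ell+i\theta$ are at least $\theta$ apart modulo $1$. At most one of them is therefore at distance less than $\theta/2$ from $\Z$. Since there are only $d$ coordinates,
\begin{equation}\label{eq:one}
\mu_i=1\quad\text{for at least one }i .
\end{equation}

Let $v=y_\ell+i\theta\in[0,2^{n+1})$. The folds $v\mapsto|v-2^k|$, for $k=n,\dots,0$, preserve the distance to $\Z$ and end in $[0,1]$, where this distance is $\min\{v,1-v\}$. So a small circuit computes $\mu_i$. Starting again from $v=y_\ell+i\theta$, perform for $k=n,\dots,0$ the operations
\[
\beta_k=\clip\big(4(v-2^k)/\theta\big),\qquad v\leftarrow v-2^k\beta_k .
\]
If $\mu_i>0$, then $\dist(v,\Z)>\theta/4$ throughout, and the $\beta_k$ are the binary digits of $\lfloor y_\ell+i\theta\rfloor$. In all cases $\beta_k\in[0,1]$. Hence $\min\{\mu_i,\beta_k\}$ always equals $\mu_i$ times the true digit. Taking the minimum with $N_\ell-1$ is a polynomial-time operation on these digits. We thus obtain $j^i$ at amplitude $\mu_i$ by a small circuit.

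\textit{Step 2: Cutting the table into colored blocks.}
In this step only, number the coordinates from fastest to slowest as $0,\dots,d-1$. Let $k$ be the least index with $N_0\cdots N_k\ge n$, or $k=d-1$ if there is none. Put $m=\lceil n/(N_0\cdots N_{k-1})\rceil$ and define the \emph{label}
\[
\pi(j):=\big(\lfloor j_k/m\rfloor,\ j_{k+1},\dots,j_{d-1}\big).
\]
The indices with a given label form a \emph{block}, which is a run of fewer than $2n$ consecutive indices. If $|J|<n$, there is only one block. Otherwise $m\le N_k$, so $\lceil N_k/m\rceil\le2N_k/m$ and there are at most $2|J|/n$ blocks.

The \emph{color} $\chi(j)$ is the sum of the entries of $\pi(j)$ modulo $d+1$. For $i\le i'$, \eqref{eq:chain} shows that $\pi(j^{i'})-\pi(j^i)$ is a vector of zeros and ones of length at most $d$. Consequently,
\begin{equation}\label{eq:color}
\chi(j^i)=\chi(j^{i'})\quad\Longrightarrow\quad\pi(j^i)=\pi(j^{i'}).
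\end{equation}
In other words, the $d+1$ queries touch at most one block of each color.

The \emph{record} of a block lists its first value $c(j)$ and then the successive differences. Each integer $v$ is written in a prefix code with $O(1+\log(1+|v|))$ bits, for instance a sign bit followed by the Elias $\gamma$-code \cite{Eli} of $1+|v|$. Every record has at most $r$ bits, for a suitable integer $r\asymp n^2$. The total length of all records is
\[
O(S)+O(n)\,(1+2|J|/n)=O(S).
\]
The value $c(j)$ can be computed in polynomial time from $j$ and any $r$-bit string that begins with the record of its block.

\textit{Step 3: One memory for each color.}
For each color $\kappa$ that occurs, we construct a circuit that works at every amplitude and maps a label of color $\kappa$ to an $r$-bit string beginning with its record.

The lexicographic rank of a label among the labels of its color is computable in polynomial time. Indeed, for each position and each residue modulo $d+1$, count the ways of choosing the entries from this position on so that their sum has this residue. These $O(d^2)$ counts follow from a backward recursion in which the values of an entry are grouped by residue. The rank is a sum of $O(d^2)$ multiples of them, obtained by grouping the smaller labels according to the first position of disagreement and the residue of their entry there.

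Concatenate the records of color $\kappa$ and cut the result into pages of $r$ bits. Pad the last page and append one more. The circuit proceeds as follows.
\begin{itemize}
\item It computes the rank of the label.
\item From the rank, it obtains the starting position of the record. This position has $O(n)$ bits, and each bit is given by one instance of Lemma \ref{lm:lup}.
\item From the number of the page containing this position, it obtains that page and the next one. This takes $2r$ instances of Lemma \ref{lm:lup}.
\item It extracts the $r$ bits that start at the given position.
\end{itemize}
Over all colors, we have used $n^{O(1)}$ small circuits and $n^{O(1)}$ instances of Lemma \ref{lm:lup}. The domain sizes of these instances are each at most $S$, and they sum to
\[
O(n)\,(1+2|J|/n)+2r\big(O(S)/r+2(d+1)\big)=O(S).
\]
All memories together therefore have $S^{3/4}n^{O(1)}$ nodes, depth $n^{O(1)}$, and $O(S/n)$ nonzero coefficients.

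\textit{Step 4: Routing the queries.}
For each $i$, compute $\pi(j^i)$ at amplitude $\mu_i$, together with the numbers $\mu_{i\kappa}:=\mu_i1_{\chi(j^i)=\kappa}$. Let $\nu_\kappa:=\max_i\mu_{i\kappa}$. Write $\pi_s(j^i)$ for the $s$-th bit of the label. By \eqref{eq:color}, the numbers
\[
\max_i\ \min\{\mu_{i\kappa},\ \mu_i\pi_s(j^i)\}
\]
give, at amplitude $\nu_\kappa$, the label shared by all queries of color $\kappa$. They all vanish if there is no such query. Feed them into memory $\kappa$, and denote its outputs by $\nu_\kappa R^\kappa_s$, $1\le s\le r$. Since $\nu_\kappa\ge\mu_{i\kappa}$,
\[
\max_\kappa\ \min\{\mu_{i\kappa},\ \nu_\kappa R^\kappa_s\}=\mu_iR^{\chi(j^i)}_s .
\]
Thus query $i$ receives its record at its own amplitude. A small circuit decodes the record and forms $\mu_i(c(j^i)+c^*)$ from the binary digits of this nonnegative integer.

\textit{Step 5: The output and the recurrence.}
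Compute
\[
\hat c:=\max_i\ \mu_i\big(c(j^i)+c^*\big)-c^* .
\]
By \eqref{eq:one} and $0\le\mu_i\le1$, we have $\min_ic(j^i)\le\hat c\le\max_ic(j^i)$. By \eqref{eq:chain}, every $\sigma c(j^i)$ is within $1/2$ of $f(z)$, and hence so is $\sigma\hat c$. The circuit outputs $2\eps\sigma\hat c$, which is within $\eps$ of $(Gx)[t]$. The last multiplication needs a small circuit only, as $2\eps\sigma$ is a power of $2$ with exponent $O(n)$.

Designate the inputs $x[t],\dots,x[t-d+2]$ as further outputs, and apply Lemma \ref{lm:layer}. The resulting network $\Phi:\R^d\to\R^d$ has depth $n^{O(1)}$ and
\[
O(S/n)+S^{3/4}n^{O(1)}=O(S/\log S)
\]
nonzero weights. For a signal that vanishes at negative times, induction on $t$ shows that the state of the associated RNN is $\xi[t]=(x[t],\dots,x[t-d+2])$. This RNN is therefore within $\eps$ of $G$. We have proved (i) and (ii), and (iii) follows from \eqref{eq:bits}.
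\end{proof}

\section{Sharp metric-entropy optimality of RNNs}\label{sec:main}

We can now prove the main results. Lemma \ref{lm:lower}, \eqref{eq:count}, and Theorem \ref{th:rnn} show that, whenever every $G\in\G(w)$ has an $\eta$-table of length at most $S$,
\begin{equation}\label{eq:sandwich}
P(\eps)-2\le H(\eps)-1\le L(\eps)\le C\,(S+1/\eta),
\end{equation}
with $C$ universal.

\subsection{RNNs attain the entropy numbers of every LFM class}

\begin{theorem}\label{th:gen}
Let $w$ be any weight sequence.
\begin{enumerate}
\item[(i)] For every fixed $\gamma>0$, we have $L((1+\gamma)\eps)=o(H(\eps))$ as $\eps\to0$. Consequently,
\[
\lim_{B\to\infty}\frac{\eR(B)}{e(B)}=1 .
\]
\item[(ii)] There is a set $\mathcal E\subset(0,1)$ with $\int_{\mathcal E}d\eps/\eps<\infty$ such that
\[
L(\eps)\le C\,H(\eps)\log\log H(\eps)\qquad\text{for all }\eps\in(0,1)\setminus\mathcal E,
\]
with $C$ universal.
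\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:sandwich} and Lemma \ref{lm:gen}, for all small $\eps$ and all $\eta\in(0,1/2]$,
\begin{equation}\label{eq:genbound}
L(\eps)\le C'\big(\log(1/\eta)\,P((1-\eta)\eps)+1/\eta\big),
\end{equation}
with $C'$ universal.

(i) Fix $\eta$ such that $s:=(1+\gamma)(1-\eta)>1$. In the product
\[
\frac{P(s\eps)}{P(\eps)}=\prod_{\ell\ge0}\frac{\lceil A_\ell/s\rceil}{\lceil A_\ell\rceil},
\]
every factor is at most $1$, and each individual factor tends to $1/s$ because $w[\ell]>0$. So the product tends to $0$, and \eqref{eq:genbound} gives $L((1+\gamma)\eps)=o(P(\eps))=o(H(\eps))$.

Together with \eqref{eq:count}, this shows that, for small $\eps$,
\[
L((1+\gamma)\eps)\le H(\eps)\qquad\text{and}\qquad H((1+\gamma)\eps)\le L(\eps).
\]
The functions $H$ and $L$ are finite and tend to infinity as $\eps\to0$, so $e(B)$ and $\eR(B)$ are positive and tend to $0$. Hence $\eR(B)\le(1+\gamma)e(B)$ and $e(B)\le(1+\gamma)\eR(B)$ for large $B$. As $\gamma$ was arbitrary, (i) follows.

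(ii) We use Borel's classical growth argument. The function $\varphi(t):=\ln P(e^{-t})$ is non-decreasing and unbounded. Call a large $t$ exceptional if $\varphi(t+\varphi(t)^{-2})>\varphi(t)+1$. If $t$ is exceptional and $k\le\varphi(t)<k+1$ for an integer $k\ge1$, then $\varphi(t+k^{-2})>k+1$. All such $t$ therefore lie in one interval of length $k^{-2}$. Summing over $k$ shows that the exceptional set has finite measure.

For large non-exceptional $t$, apply \eqref{eq:genbound} with $\eps=e^{-t}$ and $1-\eta=\exp(-\varphi(t)^{-2})$. Then $P((1-\eta)\eps)\le eP(\eps)$ and $1/\eta\le2\ln^2P(\eps)$. Lemma \ref{lm:lower} completes the proof.
\end{proof}

\subsection{RNNs are optimal up to a constant factor for ELFM systems}

\begin{theorem}\label{th:exp}
If $\sup_\ell w[\ell+1]/w[\ell]<1$, then
\[
L(\eps)\asymp H(\eps)\asymp P(\eps)\qquad(\eps\to0).
\]
In particular, for $w[\ell]=ae^{-b\ell}$,
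\[
L(\eps)\asymp H(\eps)\asymp\eps^{-1/2}\exp\Big(\frac{\ln^2(aD/\eps)}{2b}\Big),\qquad
\eR(B)\sim e(B)\sim aD\exp\Big(\frac b2-\sqrt{2b\ln B}\Big).
\]
\end{theorem}

\begin{proof}
Insert Lemma \ref{lm:exp} into \eqref{eq:sandwich}. The term $1/\eta=T$ is negligible, since $P(\eps)\ge2^{T-O(1)}$. This proves the first claim. For $w[\ell]=ae^{-b\ell}$, Lemma \ref{lm:Pexp} now shows that both $\ln L$ and $\ln H$ equal $(v+b/2)^2/(2b)+O(1)$, with $v=\ln(aD/\eps)$. They therefore cross the level $\ln B$ at $v=\sqrt{2b\ln B}-b/2+o(1)$.
\end{proof}

\subsection{RNNs are optimal on average for PLFM systems}

\begin{theorem}\label{th:poly}
Let $w[\ell]=q(1+\ell)^{-p}$.
\begin{enumerate}
\item[(i)] As $\eps\to0$, both $L(\eps)$ and $H(\eps)$ are of the form $\eps^{1/2+o(1)}\exp(\Gamma_p(qD/\eps)^{1/p})$. In particular,
\[
L(\eps)\le H(\eps)\,(\log H(\eps))^{o(1)},\qquad \eR(B)\sim e(B)\sim qD\Big(\frac{\Gamma_p}{\ln B}\Big)^p .
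\]
\item[(ii)] As $\eps\to0$,
\[
\frac1\eps\int_\eps^{2\eps}\Big|\ln\frac{L(s)}{H(s)}\Big|\,ds=O(1).
\]
Hence, for every $\delta>0$ there is a constant $K$ such that, for all small $\eps$, the bound $L\le KH$ holds on all but a fraction $\delta$ of $[\eps,2\eps]$.
\end{enumerate}
\end{theorem}

\begin{proof}
With $\eta$ as in Lemma \ref{lm:poly}, replacing $\eps$ by $(1-\eta)\eps$ replaces $\tau$ by $\tau+1$. Since $1/\eta=O(\tau)$, that lemma and \eqref{eq:sandwich} give
\begin{equation}\label{eq:polysand}
e^{\psi(\tau)}-2\le H(\eps)-1\le L(\eps)=O\big(e^{\psi(\tau+1)}\big).
\end{equation}
Part (i) follows from Lemma \ref{lm:Ppoly}, because $\tau^{-p/2}\asymp\eps^{1/2}$ and $\log H(\eps)\asymp\tau$.

By \eqref{eq:polysand}, $|\ln(L/H)|\le\psi(\tau+1)-\psi(\tau)+O(1)$. Substitute $t=(qD/s)^{1/p}\in[2^{-1/p}\tau,\tau]$ in the integral in (ii). On this range $|ds/dt|=O(\eps/\tau)$. As $\psi$ is nonnegative and non-decreasing, the mean in (ii) is at most
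\[
O(1)+O\Big(\frac1\tau\Big)\int_0^\tau\big(\psi(t+1)-\psi(t)\big)\,dt\le O(1)+O\Big(\frac{\psi(\tau+1)}\tau\Big)=O(1).
\]
The last assertion is Markov's inequality.
\end{proof}

\begin{remark}
The relation $H\asymp P$ of Theorem \ref{th:exp} can fail for PLFM systems. Take $p=1$ and $\tau=k!$ with $k\ge3$, so that each of $1,\dots,k$ occurs among the $A_\ell$. Take the integer points in each coordinate with $A_\ell\ge1$ and the midpoint in the others. This grid has $\prod_\ell(\lfloor A_\ell\rfloor+1)\ge(k+1)P(\eps)$ points, with mutual distances at least $1$. Keep the points at distance at least $1$ from the center; these are at least half of them.

For $c\in(0,1/2)$, every assignment of the values $c\pm1/2$ to these points extends to a $1$-Lipschitz function that vanishes at the center. Given a finite covering, choose $c$ different from all rescaled values of the ball centers at these points. No ball then contains two of the assignments, so $H(\eps)\ge\frac{k+1}2P(\eps)$.
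\end{remark}

\section{Conclusion}

The table compares our results with the main theorems of \cite{PHB}, which follow from Theorems \ref{th:exp} and \ref{th:poly} by taking logarithms.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Memory & Optimality in \cite{PHB} & Optimality proved here\\ \hline
exponential & $\log L\sim\log H$ & $L\asymp H$\\ \hline
polynomial & $\log\log L\sim\log\log H$ & $L\le H(\log H)^{o(1)}$,\\
 & & $\ln(L/H)$ bounded in the mean\\ \hline
arbitrary & not stated & $\eR(B)\sim e(B)$,\\
 & & $L=O(H\log\log H)$ outside $\mathcal E$\\ \hline
\end{tabular}
\end{center}

Two questions remain open. We have not shown that $L\asymp H$ at every accuracy for PLFM systems. By the remark above, this would require a lower bound finer than $P$. We also do not know whether $L/H$ tends to $1$ for ELFM systems.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lm:Pexp}}\label{app:exp}

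We have $A_\ell=e^{v-b\ell}$, which exceeds $1$ exactly for $\ell<m:=\lceil v/b\rceil$. For these $\ell$, $0\le\ln\lceil A_\ell\rceil-\ln A_\ell\le1/A_\ell$, and the reciprocals $1/A_\ell$ sum to $O(1)$. Writing $m=v/b+\vartheta$ with $0\le\vartheta<1$, we obtain
\[
\ln P(\eps)+O(1)=mv-\frac{bm(m-1)}2=\frac{v^2}{2b}+\frac v2+\frac b2\,\vartheta(1-\vartheta),
\]
as claimed.\qed

\subsection{Proof of Lemma \ref{lm:Ppoly}}\label{app:poly}

Clearly, $\psi$ is nonnegative and non-decreasing. As in \cite[Theorem 18]{AB}, write $\ln\lceil A\rceil=\sum_{1\le j<A}\ln(1+1/j)$ and exchange the order of summation. Exactly $\lceil\tau j^{-1/p}\rceil-1$ indices $\ell$ satisfy $A_\ell>j$. With $\langle t\rangle:=t+1-\lceil t\rceil\in(0,1]$, this gives
\[
\Gamma_p\tau-\psi(\tau)=\sum_{j\ge1}\langle\tau j^{-1/p}\rangle\ln(1+1/j)\ge0 .
\]
For $j>\tau^p$ we have $\langle\tau j^{-1/p}\rangle=\tau j^{-1/p}$, and these terms sum to $O(1)$. Hence the right-hand side equals $\sum_{j\le\tau^p}\langle\tau j^{-1/p}\rangle/j+O(1)$.

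The weights $1/j$, $j\le\tau^p$, sum to $p\ln\tau+O(1)$. The function $\langle\cdot\rangle$ is $1$-periodic and Riemann integrable, with mean $1/2$. By Weyl's criterion, it therefore suffices to prove that, for each fixed integer $\nu\ge1$,
\begin{equation}\label{eq:weyl}
\sum_{j\le\tau^p}\frac1j\exp\big(2\pi\mathrm i\,\nu\tau j^{-1/p}\big)=o(\ln\tau).
\end{equation}

We use van der Corput's estimate in the following form \cite[Theorem 2.9]{GK}. Let $k\ge3$, and let $g$ be real and $k$ times continuously differentiable on an interval $I\subset(N,2N]$, with $|g^{(r)}|\asymp FN^{-r}$ for $1\le r\le k$. Then
\[
\sum_{j\in I}e^{2\pi\mathrm i\,g(j)}=O\Big(N\,(F/N^k)^{1/(2^k-2)}+N/F\Big),
\]
with a constant that depends only on $k$ and on the constants in the hypothesis.

Fix $\beta\in(0,p/2)$ and an integer $k\ge2+1/\beta$. For $\tau^\beta\le N\le\tau^{p-\beta}$, apply the estimate to $g(x)=\nu\tau x^{-1/p}$ and $F=\tau N^{-1/p}$. As $\tau^{\beta/p}\le F\le N^{1/\beta}$, the bound is $o(N)$, uniformly in $N$ and $I$. By partial summation, each of the $O(\ln\tau)$ dyadic blocks in this range contributes $o(1)$ to \eqref{eq:weyl}. The remaining $j$ contribute at most $2\beta\ln\tau+O(1)$. Since $\beta$ can be arbitrarily small, \eqref{eq:weyl} follows.\qed

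\begin{thebibliography}{99}

\bibitem{PHB} Y.~Pan, C.~Hutter, and H.~B\"olcskei, Metric-entropy limits on the approximation of nonlinear dynamical systems, arXiv:2407.01250.

\bibitem{EPGB} D.~Elbr\"achter, D.~Perekrestenko, P.~Grohs, and H.~B\"olcskei, Deep neural network approximation theory, \emph{IEEE Trans. Inf. Theory} 67 (2021).

\bibitem{BC} S.~Boyd and L.~O.~Chua, Fading memory and the problem of approximating nonlinear operators with Volterra series, \emph{IEEE Trans. Circuits Syst.} 32 (1985).

\bibitem{GO} L.~Grigoryeva and J.-P.~Ortega, Echo state networks are universal, \emph{Neural Networks} 108 (2018).

\bibitem{HGB} C.~Hutter, R.~G\"ul, and H.~B\"olcskei, Metric entropy limits on recurrent neural network learning of linear dynamical systems, arXiv:2105.02556.

\bibitem{Lan} S.~Lanthaler, Operator learning of Lipschitz operators: An information-theoretic perspective, arXiv:2406.18794.

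\bibitem{OSB} W.~Ou, P.~Schenkel, and H.~B\"olcskei, Three quantization regimes for ReLU networks, arXiv:2405.01952.

\bibitem{CWW} Z.~Cheng, L.-L.~Wang, and Z.~Wang, Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity, arXiv:2609.35628.

\bibitem{Voz} A.~Vozmishchev, Description complexity bounds for analytic approximations of Lipschitz functions, arXiv:2610.14893.

\bibitem{KT} A.~N.~Kolmogorov and V.~M.~Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, \emph{Uspekhi Mat. Nauk} 14 (1959).

\bibitem{AB} T.~Allard and H.~B\"olcskei, Metric entropy of ellipsoids in Banach spaces: Techniques and precise asymptotics, arXiv:2504.18321.

\bibitem{Aus} T.~Austin, On the failure of concentration for the $\ell_\infty$-ball, arXiv:1309.3315.

\bibitem{Lup58} O.~B.~Lupanov, A method of circuit synthesis, \emph{Izv. VUZ Radiofizika} 1 (1958).

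\bibitem{Lup65} O.~B.~Lupanov, An approach to the synthesis of control systems: The principle of local coding, \emph{Problemy Kibernetiki} 14 (1965).

\bibitem{Gas} S.~B.~Gashkov, Complexity of approximate realization of functions, satisfying the Lipschitz condition, by schemes in continuous bases, \emph{Math. Notes} 43 (1988), 312--320.

\bibitem{Bek} A.~Beknazaryan, Function approximation by deep neural networks with parameters $\{0,\pm\frac12,\pm1,2\}$, arXiv:2103.08659.

\bibitem{Yar} D.~Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, \emph{Proc. Conference on Learning Theory} (2018).

\bibitem{LSYZ} J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang, Deep network approximation for smooth functions, \emph{SIAM J. Math. Anal.} 53 (2021).

\bibitem{Uhl} D.~Uhlig, On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements, \emph{Math. Notes} 15 (1974).

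\bibitem{Eli} P.~Elias, Universal codeword sets and representations of the integers, \emph{IEEE Trans. Inf. Theory} 21 (1975).

\bibitem{GK} S.~W.~Graham and G.~Kolesnik, \emph{Van der Corput's Method of Exponential Sums}, Cambridge University Press, 1991.

\end{thebibliography}
\end{document}
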